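# A SHORT PROOF AND TWO CORRECTIONS FOR STOPPING RULES IN PRECISION MEDICINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Precision medicine requires deciding when enough samples have been collected to choose a treatment for every patient profile. For normal samples with unknown variances, Ding, Gao, and Zhao (2025) state two guarantees for this decision, one averaged over profiles and one simultaneous. We show that both need correction, and we prove corrected versions by a short argument that uses one martingale, no peeling, and no confidence sequence for the variance. With tuning parameter $\eta$ and $n_0$ initial samples per treatment-profile pair, the original simultaneous guarantee holds for all instances, sampling strategies, and confidence levels if and only if $\eta(n_0-1)\ge1$. The original averaged guarantee can fail under adaptive sampling for every fixed $\eta$ and $n_0$, but it holds when the sample counts are sufficiently balanced. Modified thresholds, which do not involve $\eta$, give both guarantees under every sampling strategy and every $n_0\ge2$.

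## 1 INTRODUCTION

Precision medicine (PM) matches treatments to patient profiles. The performance of a treatment under a profile is learned from noisy simulation runs or clinical observations. Because these are expensive, the experimenter needs a rule that ends sampling once the probability of correct selection (PCS) is high enough.

Ding, Gao, and Zhao (2025), hereafter DGZ, propose rules that compare generalized likelihood ratio (GLR) statistics with explicit thresholds. Their Theorem 1 concerns the average PCS over profiles, $\mathrm{PCS_E}$. Their Theorem 2 concerns the probability that all selections are correct, $\mathrm{PCS_A}$. They outline a derivation that bounds the sample mean and the sample variance separately, uniformly over time, using mixture martingales and peeling (a union bound over geometrically growing blocks of time).

The closest complete argument we know is that of Jourdan, Degenne, and Kaufmann (2023) for their "box" thresholds in best-arm identification. It also uses two time-uniform bounds, and it obtains the variance bound by peeling. Their thresholds evaluate that bound at $n-1$ for a sample of size $n$ and require an initial sampling period, whereas those of DGZ do neither. Lai (1976) and Wang and Ramdas (2023) bound the Student statistic directly through scale invariance. Their closed-form boundaries for its square grow like $\log n$, so they do not imply the $\log\log n$ thresholds considered here. Ding et al. (2026) control self-normalized deviations directly to calibrate a different family of thresholds.

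In this research, we dispense with the variance bound. The Student statistic depends only on the direction of the centered sample vector, and this direction is independent of the vector's length. A large statistic therefore has one of two explanations. The first implies, with conditional probability at least one half, that a known-variance boundary is crossed. The second places the direction in a spherical cap so small that the cap probabilities can be summed over all sample sizes. Apart from standard facts about normal samples, the only result we use is Ville's inequality.

The ingredients are classical. The martingale is a mixture of the type used by Robbins and Siegmund (1970), the geometry of the Student statistic is described by Efron (1969), and the first-crossing step follows the proof of Lévy's maximal inequality. Our contribution is to combine them so that neither peeling nor a variance bound is needed.

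The two theorems of DGZ cannot be proved exactly as printed, because both have counterexamples. We prove their Theorem 2, with its original thresholds, for exactly those tuning parameters and initial sample sizes for which it holds at all confidence levels. We prove their Theorem 1 with its original thresholds under a balance condition on the sample counts. With modified thresholds, we prove both conclusions without either restriction.

Section 2 gives the model. Section 3 defines the stopping rules and proves the guarantees. Section 4 presents the counterexamples, and Section 5 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge2$ treatments and $m$ profiles $\boldsymbol x_1,\dots,\boldsymbol x_m$, with probabilities $p_1,\dots,p_m$. Samples of treatment $i$ under profile $\boldsymbol x$ have distribution $\mathcal N(y_i(\boldsymbol x),\sigma_i^2(\boldsymbol x))$, with unknown mean and unknown positive variance. Each profile has a unique treatment $i^*(\boldsymbol x)$ with the largest mean.

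We use the standard construction in which every treatment-profile pair has its own independent i.i.d. stream of samples. At each time, the sampling strategy picks a pair using the information available, and the next element of that stream is revealed. The profile may be chosen by the experimenter, as in simulation, or arrive externally, as in a clinical trial.

At time $t$, let $N_{t,i}(\boldsymbol x)$, $\bar y_{t,i}(\boldsymbol x)$, and $S^2_{t,i}(\boldsymbol x)$ be the sample count, sample mean, and unbiased sample variance of a pair. Let $\hat i_t(\boldsymbol x)$ be the treatment with the largest sample mean. For a stopping time $\tau$, put $\mathrm{PCS}(\boldsymbol x)=\mathbb P(\hat i_\tau(\boldsymbol x)=i^*(\boldsymbol x))$ and

$$
\mathrm{PCS_E}=\sum_{j=1}^m p_j\,\mathrm{PCS}(\boldsymbol x_j),\qquad
\mathrm{PCS_A}=\mathbb P\big(\hat i_\tau(\boldsymbol x_j)=i^*(\boldsymbol x_j)\text{ for all }j\big).
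$$

The target level is $1-\alpha$, where $\alpha\in(0,1)$. As in DGZ, we consider only strategies under which $\tau<\infty$ almost surely.

Stopping is allowed once every pair has $n_0\ge2$ samples. The theorems of DGZ prescribe no initial sample size. They correspond to $n_0=2$, the smallest value for which the sample variances exist.

## 3 STOPPING RULES

Section 3.1 reduces the selection error to a statement about a single stream. Section 3.2 proves that statement and derives the guarantees.

### 3.1 The GLR Statistic

Write $\hat i=\hat i_t(\boldsymbol x)$, and omit $\boldsymbol x$ when the profile is clear. The plug-in GLR statistic and the stopping rule are

$$
Z_i(\boldsymbol x,t)=\frac{(\bar y_{t,\hat i}-\bar y_{t,i})^2}{2\big(S^2_{t,\hat i}/N_{t,\hat i}+S^2_{t,i}/N_{t,i}\big)},
$$

$$
\tau=\inf\big\{t:\ \text{all counts are at least }n_0,\ \text{and } Z_i(\boldsymbol x,t)>\phi_i(\boldsymbol x,t)\text{ for all }\boldsymbol x\text{ and }i\ne\hat i_t(\boldsymbol x)\big\}.\tag{1}
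$$

Let $\xi_1,\xi_2,\dots$ be i.i.d. standard normal variables. Put $W_n=\xi_1+\dots+\xi_n$, and let $T_n=W_n/(\sqrt n\,S_n)$, where $S_n^2$ is the sample variance of the first $n$ variables.

**Lemma 1** Let $(c_n)_{n\ge2}$ be positive numbers with $\mathbb P(\exists n\ge2:T_n>\sqrt{c_n})\le\beta$. Fix a profile $\boldsymbol x$. Suppose that, at time $\tau$, its thresholds satisfy $2\phi_i\ge c_{N_{\tau,i}}+c_{N_{\tau,\hat i}}$ for all $i\ne\hat i$. Then $1-\mathrm{PCS}(\boldsymbol x)\le k\beta$.

*Proof.* Apply the hypothesis to the $k$ standardized streams of this profile, reversing the sign for $i^*$. Write $V_i=S^2_{\tau,i}/N_{\tau,i}$ and $q_i=c_{N_{\tau,i}}$. Outside an event of probability at most $k\beta$,

$$
\bar y_{\tau,i}-y_i\le\sqrt{q_iV_i}\quad(i\ne i^*),\qquad y_{i^*}-\bar y_{\tau,i^*}\le\sqrt{q_{i^*}V_{i^*}}.
$$

If these inequalities hold and $\hat i\ne i^*$, then $y_{\hat i}<y_{i^*}$ and the Cauchy–Schwarz inequality give

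$$
0\le\bar y_{\tau,\hat i}-\bar y_{\tau,i^*}\le\sqrt{(q_{\hat i}+q_{i^*})(V_{\hat i}+V_{i^*})}.
$$

Thus $Z_{i^*}\le\phi_{i^*}$ at time $\tau$, contradicting (1). ∎

### 3.2 The Calibrated Thresholds

Fix $s>1$ and $\eta>0$. Let $\zeta$ be the Riemann zeta function, and put

$$
g(x)=x-\log x,\qquad w(n)=\Big(1+\frac{\log n}{2s}\Big)^s,\qquad v(n)=\Big(1+\frac{\log n}{\log(1+\eta)}\Big)^s.
$$

The function $g$ decreases on $(0,1]$ and increases on $[1,\infty)$. Each threshold $\phi_i(\boldsymbol x,t)$ below is a sum of two terms, one for each $\ell\in\{i,\hat i_t(\boldsymbol x)\}$, of the form

$$
\frac{n\,\gamma_\mu}{2(n-1)\,\gamma_\sigma},\qquad n=N_{t,\ell}(\boldsymbol x).\tag{2}
$$

After rearrangement, the definitions of DGZ determine $\gamma_\mu$ and $\gamma_\sigma$ from a level $\delta$ and counts $N_1,\dots,N_m$ by

$$
g(\gamma_\mu)=1+2s+2\log\Big(\frac{\zeta(s)}{\delta}\sum_jp_jw(N_j)\Big),\tag{3}
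$$

$$
\sum_jp_j\,v(N_j)\exp\Big(-\frac{N_j(g(\gamma_\sigma)-1)}{2(1+\eta)}\Big)=\frac{\delta}{\zeta(s)}.\tag{4}
$$

We take the roots $\gamma_\mu>1>\gamma_\sigma$. These match the concentration inequalities in DGZ and give the largest thresholds. The two original rules are as follows.

- The thresholds $\phi^{\mathrm E}$ use $\delta_{\mathrm E}=\alpha/(4k)$ and pool counts across profiles. They take $N_j=N_{t,i}(\boldsymbol x_j)$ in the term $\ell=i$, and $N_j=N_{t,\hat i_t(\boldsymbol x_j)}(\boldsymbol x_j)$ in the other term.
- The thresholds $\phi^{\mathrm A}$ use $\delta_{\mathrm A}=\alpha/(4m(k-1))$ and $N_1=\dots=N_m=n$.

For $0<\delta\le1/4$, our modified thresholds $\phi^\delta$ take $\gamma_\mu=a_n>1$ and $\gamma_\sigma=b_n\in(0,1)$ in (2), where

$$
g(a_n)=1+2s+2\log\frac{\zeta(s)w(n)}{\delta},\qquad g(b_n)=1+\frac{2\log(1/\delta)}{n-1}.\tag{5}
$$

Thus $a_n$ is the original mean factor without pooling, while $b_n$ involves neither $\eta$ nor an iterated logarithm.

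We begin with known variance. Ville's inequality (Ville 1939) states that a nonnegative martingale $(M_n)$ with mean one satisfies $\mathbb P(\exists n:M_n\ge x)\le1/x$ for every $x>0$.

**Lemma 2** For $0<\delta\le1/4$, we have $\mathbb P(\exists n\ge1:W_n\ge\sqrt{na_n})\le\delta/4$.

*Proof.* By (5), $a_n\ge a_1\ge4$. Since $w(n)\le\sqrt n$, we have $g(a_n)\le g(a_1)+\log n\le g(na_1)$, and so $a_n\le na_1$. Hence $\lambda_n=\sqrt{a_n/n}$ lies in $[\lambda_1/\sqrt n,\lambda_1]$. The substitution $r=\log(\lambda_1/\lambda)$ shows that

$$
f(\lambda)=\frac{s-1}{s\lambda}\Big(1+\frac{\log(\lambda_1/\lambda)}{s}\Big)^{-s},\qquad0<\lambda\le\lambda_1,
$$

is a decreasing probability density. It satisfies $f(\lambda_n)\ge(s-1)/(s\lambda_nw(n))$.

The mixture $M_n=\int_0^{\lambda_1}e^{\lambda W_n-n\lambda^2/2}f(\lambda)\,d\lambda$ is a nonnegative martingale with mean one. Suppose that $W_n\ge\sqrt{na_n}$. Restricting the integral to $(0,\lambda_n]$ and completing the square gives

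$$
M_n\ge\frac{f(\lambda_n)e^{a_n/2}}{\sqrt n}\int_0^{\sqrt{a_n}}e^{-x^2/2}dx
\ge\frac{s-1}{s\,w(n)}e^{g(a_n)/2}
=\frac{(s-1)\zeta(s)e^{s+1/2}}{s\delta}\ge\frac{e^{3/2}}\delta>\frac4\delta.
$$

Here we used $\int_0^2e^{-x^2/2}dx>1$, $(s-1)\zeta(s)\ge1$, and $e^s\ge es$. Ville's inequality completes the proof. ∎

The next lemma takes the place of the variance bound.

**Lemma 3** For $0<\delta\le1/4$ and $c_n=na_n/((n-1)b_n)$, we have $\mathbb P(\exists n\ge2:T_n>\sqrt{c_n})\le2\delta$.

*Proof.* Write $d=n-1$ and $R_n=(\xi_1^2+\dots+\xi_n^2)^{1/2}$. Let $\rho_n=W_n/(\sqrt nR_n)$ be the cosine of the angle between $(\xi_1,\dots,\xi_n)$ and $(1,\dots,1)$. Then $T_n=\sqrt d\,\rho_n/\sqrt{1-\rho_n^2}$. Comparing numerators and denominators, $T_n>\sqrt{c_n}$ implies at least one of the events

$$
A_n=\{\sqrt d\,\rho_n\ge\sqrt{a_n}\},\qquad B_n=\{\rho_n>0,\ 1-\rho_n^2\le db_n/n\}.
$$

*The events $A_n$.* The density of $R_n$ is proportional to $r^de^{-r^2/2}$. For $0<x<1$, the logarithm of the ratio of its values at $\sqrt d(1+x)$ and $\sqrt d(1-x)$ is $d\big(\log\frac{1+x}{1-x}-2x\big)\ge0$. Hence $\mathbb P(R_n\ge\sqrt d)\ge1/2$.

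Let $\nu$ be the first $n\ge2$ at which $A_n$ occurs. The event $\{\nu=n\}$ depends only on the direction of $(\xi_1,\dots,\xi_n)$, so it is independent of $R_n$. Together with $R_n\ge\sqrt d$, it implies $W_n\ge\sqrt{na_n}$. By Lemma 2,

$$
\tfrac12\,\mathbb P(\nu<\infty)\le\sum_{n\ge2}\mathbb P\big(\nu=n,\ R_n\ge\sqrt{n-1}\big)\le\delta/4.
$$

*The events $B_n$.* The variable $\rho_n$ is symmetric, and $1-\rho_n^2$ has the $\mathrm{Beta}(d/2,1/2)$ distribution. For $0<x<1$,

$$
\mathbb P(1-\rho_n^2\le x)=x^{d/2}\,\frac{\int_0^1r^{d/2-1}(1-xr)^{-1/2}dr}{\int_0^1r^{d/2-1}(1-r)^{-1/2}dr}\le x^{d/2}.
$$

Put $u=d(1-b_n)/2$, so that (5) reads $b_n^{d/2}=\delta e^{-u}$. Since $(d/n)^d\le1/2$, we obtain $\mathbb P(B_n)\le\delta e^{-u}/(2\sqrt2)$.

For $0<b<1$, we have $g(b)-1=\sum_{r\ge2}(1-b)^r/r\le(1-b)^2/(2b)$. Therefore

$$
1\le\log\frac1\delta\le\frac{d(1-b_n)^2}{4b_n}=\frac{u^2}{d-2u},
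$$

which gives $u\ge\sqrt n-1$. It follows that

$$
\sum_{n\ge2}\mathbb P(B_n)\le\frac{\delta}{2\sqrt2}\int_1^\infty e^{1-\sqrt x}\,dx=\sqrt2\,\delta.
$$

The total probability is at most $(1/2+\sqrt2)\delta<2\delta$. ∎

Lemmas 1 and 3 give a criterion from which all our guarantees follow. Fix a profile $\boldsymbol x$ and a level $\delta\in(0,1/4]$. Suppose that, at time $\tau$, every term (2) for this profile satisfies

$$
\gamma_\mu\ge a_n\qquad\text{and}\qquad(n-1)(g(\gamma_\sigma)-1)\ge2\log(1/\delta).\tag{6}
$$

Then $\gamma_\sigma\le b_n$, so each term is at least $c_n/2$, and

$$
1-\mathrm{PCS}(\boldsymbol x)\le2k\delta.\tag{7}
$$

**Theorem 1** Let $s>1$, $\eta>0$, $n_0\ge2$, and $\alpha\in(0,1)$, and use the stopping rule (1).

(a) The modified thresholds $\phi^\delta$ with $\delta=\alpha/(2k)$ give $\mathrm{PCS_E}\ge1-\alpha$ under every sampling strategy.

(b) The original thresholds $\phi^{\mathrm E}$ give $\mathrm{PCS_E}\ge1-\alpha$ if the largest and smallest of the $mk$ counts at time $\tau$ almost surely satisfy
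$$N_{\max}\le\min\{4,1+\eta\}\,(N_{\min}-1).$$

(c) If $\eta(n_0-1)\ge1$, the original thresholds $\phi^{\mathrm E}$ give $\mathrm{PCS_E}\ge1-m\alpha/2$ under every sampling strategy.

*Proof.* (a) Condition (6) holds with equality. Average (7) over the profiles.

(b) Any two counts $n,N_j$ satisfy $w(n)\le w(4N_j)\le2w(N_j)$ and $N_j/(1+\eta)\le n-1$. Substitute these bounds into (3) and (4), and use $v\ge1$ and $\zeta(s)\ge1$. This gives (6) with $\delta=2\delta_{\mathrm E}=\alpha/(2k)$. Average (7) again.

(c) For a profile with $p_j>0$, put $\delta=\delta_{\mathrm E}/p_j$. If $\delta>1/4$, then (7) is trivial. Otherwise, keep only the $j$th summands in (3) and (4), for which $N_j=n$. Since $n/(1+\eta)\le n-1$, this gives (6). In both cases $p_j(1-\mathrm{PCS}(\boldsymbol x_j))\le\alpha/2$. Sum over $j$. ∎

Part (b) covers equal allocation, in which the counts differ by at most one, whenever $\eta(n_0-1)\ge2$.

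**Theorem 2** Let $s>1$, $\eta>0$, $n_0\ge2$, and $\alpha\in(0,1)$. Under every sampling strategy, the stopping rule (1) gives $\mathrm{PCS_A}\ge1-\alpha$ with either of the following:

(a) the modified thresholds $\phi^\delta$ with $\delta=\alpha/(2mk)$;

(b) the original thresholds $\phi^{\mathrm A}$, provided that $n_0-1\ge\min\{1/\eta,\ \log(1/\delta_{\mathrm A})\}$.

*Proof.* For (a), sum (7) over the profiles. For (b), we have $2mk\delta_{\mathrm A}\le\alpha$, so it suffices to check (6) with $\delta=\delta_{\mathrm A}$. Its first inequality is an equality. With $L=\log(1/\delta_{\mathrm A})$, equation (4) turns the second into

$$
\frac{(1+\eta)(n-1)}{n}\Big(L+\log\big(\zeta(s)v(n)\big)\Big)\ge L.
$$

This holds if $\eta(n-1)\ge1$, because the leading factor is then at least one. Otherwise $\eta<1$, and the hypothesis gives $n-1\ge L$. In that case $\zeta(s)v(n)\ge2^s\zeta(s)>2^s+1>e$, so the left side is at least $(n-1)(L+1)/n\ge L$. ∎

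In particular, Theorem 2 of DGZ holds as printed for every $\eta\ge1$. The proof also shows that, whenever (b) applies, the thresholds in (a) are no larger than the original ones.

## 4 COUNTEREXAMPLES

We now show that the original theorems fail without further conditions. Both examples use small values of $\alpha$, and they do not contradict the numerical results of DGZ.

### 4.1 Pooling Across Profiles

An adaptive strategy can leave a misleading profile untouched and lower its pooled threshold by sampling elsewhere.

**Proposition 1** Fix $s>1$, $\eta>0$, $n_0\ge2$, and $K\ge1$. There exist an instance, a level $\alpha$, and an adaptive simulation strategy for which the rule with thresholds $\phi^{\mathrm E}$ stops almost surely and $1-\mathrm{PCS_E}>K\alpha$.

*Proof.* Take $k=2$, $p_j=1/m$, and $\alpha=1/(2Km)$, and let $m\to\infty$. In every profile, treatment 1 is $\mathcal N(1,1)$ and treatment 2 is $\mathcal N(0,1)$. The strategy has three stages.

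1. Sample each pair $n_0$ times. Call a profile *misleading* if $\bar y_2-\bar y_1>1$ and both sample variances are below $(\log m)^{-2}$.
2. If a misleading profile exists, leave the first one untouched, and bring every pair in all other profiles to $m$ samples.
3. Thereafter, always sample a pair with the smallest count.

In the third stage, the statistics grow linearly in $t$ almost surely, while the thresholds are $O(\log\log t)$. Hence the rule stops almost surely.

Normal sample means and variances are independent. Each profile is therefore misleading with probability at least $C(\log m)^{-2(n_0-1)}$, where $C>0$ does not depend on $m$. The profiles are independent, so a misleading one exists with probability $1-o(1)$. Its selection is wrong, and its statistic exceeds $(\log m)^2/2$.

By Chernoff bounds and a union bound, with probability $1-o(1)$, the first $m$ elements of the two streams of every profile satisfy $\bar y_1-\bar y_2\ge1/2$ and $S_1^2+S_2^2\le4$. On this event, all the other statistics are at least $m/32$ at the end of the second stage.

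At that time, each vector of counts in (3) and (4) is a permutation of $(n_0,m,\dots,m)$. Equation (3) gives $\gamma_\mu=O(\log m)$. With $\theta=(g(\gamma_\sigma)-1)/(2(1+\eta))$, equation (4) becomes

$$
v(n_0)e^{-n_0\theta}+(m-1)v(m)e^{-m\theta}=\frac1{16K\zeta(s)}.
$$

For a sufficiently large fixed $\theta$, the first term is below the right side and the second tends to zero. The left side decreases in $\theta$, so the root is bounded as $m\to\infty$. Thus $\gamma_\sigma$ is bounded away from zero, and all thresholds are $O(\log m)$.

Consequently, with probability $1-o(1)$, the rule stops by the end of the second stage with a wrong selection in the untouched profile. For large $m$,

$$
1-\mathrm{PCS_E}\ge\frac{1-o(1)}m>\frac1{2m}=K\alpha.\qquad∎
$$

### 4.2 The Initial Sample Size

Equation (4) uses the count $n$, although the sample variance has $n-1$ degrees of freedom. The factor $1+\eta$ does not always make up the difference.

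**Proposition 2** Fix $s>1$, $\eta>0$, and $n_0\ge2$ with $\eta(n_0-1)<1$. For every sufficiently small $\alpha$, there is an instance with $m=1$ and $k=2$ for which the thresholds $\phi^{\mathrm A}$ give $\mathrm{PCS_A}<1-\alpha$ under equal allocation.

*Proof.* Put $n=n_0$ and $\kappa=(1+\eta)(n-1)/n<1$. Let $\phi$ be the threshold when both counts equal $n$. As $\alpha\to0$, equations (3) and (4) give

$$
\gamma_\mu=O(\log(1/\alpha)),\qquad 1/\gamma_\sigma\le e^{g(\gamma_\sigma)}=O(\alpha^{-2(1+\eta)/n}).
$$

The Student tail $\mathbb P(T_n>x)$ has order $x^{-(n-1)}$ as $x\to\infty$. Hence, for some $C>0$ and all sufficiently small $\alpha$,

$$
\mathbb P\big(T_n>\sqrt{2\phi}\big)\ge C\alpha^\kappa\big(\log(1/\alpha)\big)^{-(n-1)/2}>\alpha.
$$

Fix such an $\alpha$. Let treatment 1 be $\mathcal N(\varepsilon,\varepsilon^2)$ and treatment 2 be $\mathcal N(0,1)$, where $\varepsilon>0$. Equal allocation stops almost surely, as in Proposition 1. When both counts equal $n$, the signed statistic

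$$
\frac{\bar y_2-\bar y_1}{\sqrt{(S_1^2+S_2^2)/n}}
$$

converges in distribution to $T_n$ as $\varepsilon\to0$. For small $\varepsilon$, it therefore exceeds $\sqrt{2\phi}$ with probability greater than $\alpha$. On this event, the rule stops at its first opportunity and selects the inferior treatment. ∎

By Theorem 2(b) and Proposition 2, the thresholds $\phi^{\mathrm A}$ are valid for all instances, strategies, and levels exactly when $\eta(n_0-1)\ge1$.

## 5 CONCLUSION

One mixture martingale and the independence of the length and direction of a normal vector suffice to calibrate GLR stopping rules with unknown variances. The modified thresholds guarantee $\mathrm{PCS_E}$ and $\mathrm{PCS_A}$ under every sampling strategy. The original thresholds inherit their guarantees by direct comparison, under the conditions in Theorems 1 and 2.

Proposition 1 keeps $n_0$ fixed and exploits only the pooling of the variance factor. We have not determined whether the pooled thresholds become valid for all adaptive strategies when $n_0$ grows with $1/\alpha$, or whether the mean factor alone can safely be pooled.

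## REFERENCES

Ding, M., S. Gao, and Q. Zhao. 2025. "Stopping Rules for Sampling in Precision Medicine". In *Proceedings of the 2025 Winter Simulation Conference*.

Ding, M., Q. Zhao, S. Gao, and J. Dong. 2026. "Unified Precision-Guaranteed Stopping Rules for Contextual Learning". *arXiv preprint arXiv:2604.07913*.

Efron, B. 1969. "Student's t-Test under Symmetry Conditions". *Journal of the American Statistical Association* 64(328):1278–1302.

Jourdan, M., R. Degenne, and E. Kaufmann. 2023. "Dealing with Unknown Variances in Best-Arm Identification". In *Proceedings of the 34th International Conference on Algorithmic Learning Theory*, 776–849.

Lai, T. L. 1976. "On Confidence Sequences". *The Annals of Statistics* 4(2):265–280.

Robbins, H., and D. Siegmund. 1970. "Boundary Crossing Probabilities for the Wiener Process and Sample Sums". *The Annals of Mathematical Statistics* 41(5):1410–1429.

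Ville, J. 1939. *Étude Critique de la Notion de Collectif*. Paris: Gauthier-Villars.

Wang, H., and A. Ramdas. 2023. "Anytime-Valid t-Tests and Confidence Sequences for Gaussian Means with Unknown Variance". *arXiv preprint arXiv:2310.03722*.
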